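# Halving hyperplanes and the null distribution of two-sample tests based on the best linear classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear classifier turns a multivariate two-sample problem into a univariate one, but the distribution-free property is lost when the same observations are used to train it and to test. In this article, we determine what replaces that property. We show that the Kolmogorov-Smirnov statistic, maximized over all directions, exceeds λ under the null hypothesis with probability of order $e^{-2\lambda^2}$ times the expected number of halving hyperplanes of about $4\lambda^2$ observations. The upper and lower bounds hold in finite samples for every distribution that gives no mass to hyperplanes, and their constants depend only on the dimension d. The tail is of order $\lambda^{2d-2}e^{-2\lambda^2}$ for all symmetric populations, but it is larger for some smooth densities whenever d ≥ 2. This order holds universally up to a factor $\lambda^{o(1)}$ if and only if the halving hyperplane conjecture of discrete geometry is true. We also improve the power of λ in Talagrand's inequality for half-spaces, and we give whole-sample tests whose null tails have the same order for all populations.

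**Keywords :** Dvoretzky-Kiefer-Wolfowitz inequality, Half-space depth, Hyperplane arrangement, k-sets, Kolmogorov-Smirnov statistic, Permutation test, Sign test.

## 1 Introduction : the two-sample test based on the best separating hyperplane

Consider independent samples of sizes $n_1\le n_2$ from distributions F and G on $R^d$, with empirical distributions $\hat F$ and $\hat G$. Put $n=n_1+n_2$ and $\sigma^2=n_1n_2/n$. A natural statistic for testing $H_0:F=G$ is
$$K=\sigma\sup_H|\hat F(H)-\hat G(H)|,$$
where H runs over all half-spaces. It is the largest Kolmogorov-Smirnov (KS) statistic among all linear projections of the data. Ghosh and Biswas (2016) pointed out that maximizing this distance amounts to finding the best linear classifier, and that a direction learned from the whole sample does not give distribution-free ranks. They therefore split the sample. This leaves open how the null distribution of the whole-sample statistic depends on F.

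The same question arises for the one-sample statistic $K_1=\sqrt{n_1}\sup_H|\hat F(H)-F(H)|$ (see e.g., Beran and Millar, 1986). For d = 1, its tail is at most $2e^{-2\lambda^2}$ (Dvoretzky, Kiefer and Wolfowitz, 1956; Massart, 1990). For orthants in place of half-spaces, Adler and Brown (1986) obtained the bound $C\lambda^{2d-2}e^{-2\lambda^2}$ for the limiting distribution, uniformly in F. Adler and Samorodnitsky (1987) found the same power for half-planes under the uniform distribution on a square (see also Samorodnitsky, 1991). Burr and Fabrizio (2016) and Bartl and Mendelson (2023) gave bounds for half-spaces under regularity conditions. For arbitrary F, the best bound known to us is $C\lambda^{2d-1}e^{-2\lambda^2}$, which follows from Talagrand (1994) and the packing bound of Haussler (1995).

We determine the order of the tail for every F. Take N points in general position, with N − d even. A hyperplane through d of them is called *halving* if it leaves (N − d)/2 points on each side. Let $h_F(N)$ be the expected number of halving hyperplanes of N independent observations from F, a quantity studied by Bárány and Steiger (1994) and Leroux and Rademacher (2023). Our main result is that, under $H_0$,
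$$P(K\ge\lambda)\asymp h_F(N)\,e^{-2\lambda^2},\qquad N=d+2m,\quad m=\lceil2\lambda^2\rceil ,$$
for $\lambda_0\le\lambda\le\sigma^{1/3}$. We prove it in Section 2 and develop its consequences in the later sections.

Throughout, F gives probability zero to every hyperplane, and N and m are as above. The positive constants c, C and $\lambda_0$ depend only on d and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Null distribution of the statistic for two independent samples

### 2.1 A bound for events indexed by a hyperplane arrangement

Let $L_1,\ldots,L_n$ be hyperplanes forming a *simple arrangement* in $R^d$: any d of them meet in exactly one point, called a vertex, and no d + 1 have a common point. Let $\mathcal V$ be the set of vertices. Choose an open side of each $L_i$, and let A(u) be the set of indices whose chosen side contains u. Put $D(u,u')=|A(u)\triangle A(u')|$. For a closed d-simplex Δ, let J(Δ) be the set of indices i for which $L_i$ meets Δ, and let $w(\Delta)=|J(\Delta)|$.

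Suppose that $n\ge\lambda^6$, and put
$$\ell=n/\lambda^2,\qquad q=\lambda^{-1}e^{-2\lambda^2}.$$
Consider weights $g(u)\in(0,1]$ and events E(u), both depending on u only through A(u). Write $g(\Delta)=\max_{u\in\Delta}g(u)$ and $\Gamma=\sum_{v\in\mathcal V}g(v)$. We make the following assumptions.

(A1) *$|\log g(u)-\log g(u')|\le16D(u,u')/(\ell\sqrt\lambda)$ for all u, u′, and $\Gamma\ge cn^d/\lambda$.*

(A2) *There is a set $\mathcal V_0\subset\mathcal V$ with $\sum_{\mathcal V_0}g(v)\ge c\Gamma$ such that, for $v,v'\in\mathcal V_0$,*
$$P\{E(v)\}\ge cq\,g(v),\qquad P\{E(v)\cap E(v')\}\le Cq\,g(v)e^{-D(v,v')/(8\ell)}.$$

(A3) *For every simplex Δ, $P\{\bigcup_{u\in\Delta}E(u)\}\le Cq\,g(\Delta)e^{C_1w(\Delta)/\ell}$, where $C_1$ depends only on d.*

PROPOSITION 2.1. *Under (A1)-(A3), we have $P\{\bigcup_uE(u)\}\asymp q\Gamma/\ell^d$ for $\lambda\ge\lambda_0$.*

PROOF. Take the simplices of Lemma 1 (see Appendix) with $r=\ell/(4C_1)$. They cover a neighborhood of every vertex. Since every face of the arrangement has a vertex in its closure, every set A(u) occurs in one of these simplices. Summing (A3) over them gives the upper bound.

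By Lemma 2, there is a set $\mathcal V_1\subset\mathcal V_0$ of weight at least cΓ on which $\sum_{v'}e^{-D(v,v')/(8\ell)}\le C\ell^d$. Let X be the number of $v\in\mathcal V_1$ for which E(v) occurs. By (A2),
$$EX\ge cq\sum_{\mathcal V_1}g(v),\qquad EX^2\le Cq\,\ell^d\sum_{\mathcal V_1}g(v).$$
The lower bound follows from $P(X>0)\ge(EX)^2/EX^2$. ∎

### 2.2 The tail probability and the number of halving hyperplanes

THEOREM 2.2. *Let $\lambda_0\le\lambda\le\sigma^{1/3}$.*

*(i) Fix points $z_1,\ldots,z_n\in R^d$, no d + 1 of them on a hyperplane. Choose $n_1$ of them uniformly at random as the first sample. Let $\bar h$ be the average number of halving hyperplanes of their subsets of size N. Then $P(K\ge\lambda)\asymp\bar h\,e^{-2\lambda^2}$.*

*(ii) Under $H_0$, we have $P(K\ge\lambda)\asymp h_F(N)e^{-2\lambda^2}$.*

*The estimate in (ii) also holds for $K_1$ when $\lambda_0<\lambda<n_1^{1/6}$, and for its limiting distribution when $\lambda>\lambda_0$.*

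PROOF. Let $\eta_i$ indicate membership in the first sample, and put $\pi=n_1/n$. Define $S(f)=\sum_if_i(\eta_i-\pi)$ and $S(A)=S(1_A)$. Rotate the points so that no hyperplane spanned by them is parallel to the last axis, and set
$$A(u)=\{i:z_i^{(d)}<u_1z_i^{(1)}+\cdots+u_{d-1}z_i^{(d-1)}+u_d\}.\tag{1}$$
The corresponding equalities define a simple arrangement in the space of u. Every subset cut off by a half-space is some A(u) or its complement. Hence $K=\max_u|S(A(u))|/\sigma$. Also, $n\ge4\sigma^2\ge4\lambda^6$.

We apply Proposition 2.1 with
$$E(u)=\{S(A(u))\ge\lambda\sigma\},\qquad s(u)=\frac{|A(u)|}n-\frac12,\qquad g(u)=\exp[-8\lambda^2\min\{s(u)^2,1/\lambda\}],$$
and $\mathcal V_0=\{v:|s(v)|\le\lambda^{-1/2}\}$. The argument for −S is identical. We may assume $\lambda^{-1/2}\le1/16$.

*Step 1 : the quantity $\bar h$ and (A1).* Fix a vertex v, and write $k=|A(v)|$ and $s=s(v)$. A random N-subset contains the d points defining v with probability $\binom Nd/\binom nd\asymp\ell^{-d}$. Given this, their hyperplane halves the subset with probability
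$$\binom{2m}m\frac{(k)_m(n-d-k)_m}{(n-d)_{2m}},$$
where $(k)_m$ is the falling factorial. Since $m^2\le Cn$, this is at most $C\lambda^{-1}(1-4s^2)^m\le Cg(v)/\lambda$. On $\mathcal V_0$ it is also at least $cg(v)/\lambda$, because $ms^4\le C$ there. Therefore,
$$c\sum_{\mathcal V_0}g(v)\le\lambda\ell^d\,\bar h\le C\Gamma.\tag{2}$$

For d ≥ 2, rotate a hyperplane through a half turn about any d − 1 points of an N-set. The difference between the counts on its two sides is odd, moves in steps of two, and ends with its sign reversed. So the hyperplane passes through a halving position. This shows that
$$\bar h\ge d^{-1}\binom N{d-1}\ge c\lambda^{2d-2},\tag{3}$$
which is also true for d = 1. By (2), $\Gamma\ge cn^d/\lambda$. The vertices outside $\mathcal V_0$ have total weight at most $n^de^{-8\lambda}\le\Gamma/2$. Hence $\bar h\asymp\Gamma/(\lambda\ell^d)$. The first part of (A1) holds because $\min\{s^2,1/\lambda\}$ has Lipschitz constant $2\lambda^{-1/2}$.

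*Step 2 : (A2).* The labels are independent Bernoulli(π) variables conditioned on their sum. For a binomial variable X with large variance ν, Stirling's formula gives $P(X-EX=x)\asymp\nu^{-1/2}e^{-x^2/(2\nu)}$ at lattice points $|x|\le C\nu^{2/3}$. Apply this to the counts in A(v), in its complement, and in the whole sample. For $|s|\le1/4$ and lattice points $|x|\le2\sigma^{4/3}$, we get
$$P\{S(A(v))=x\}\asymp\sigma^{-1}\exp\Big\{-\frac{2x^2}{\sigma^2(1-4s^2)}\Big\}.\tag{4}$$
Summing over $\lambda\sigma\le x\le\lambda\sigma+\sigma/\lambda$ gives $P\{E(v)\}\ge cq\,g(v)$ on $\mathcal V_0$.

For $v,v'\in\mathcal V_0$, put $f=(1_{A(v)}+1_{A(v')})/2$, $\rho=D(v,v')/n$ and $\bar s=\{s(v)+s(v')\}/2$. The event $E(v)\cap E(v')$ implies $S(f)\ge\lambda\sigma$. The variance of the entries of f is $V(f)=1/4-\bar s^2-\rho/4$, and $\bar s^2\ge s(v)^2-\rho/16$. Thus
$$8\lambda^2V(f)-4\lambda^2\le-2\lambda^2-8\lambda^2s(v)^2-\tfrac32\lambda^2\rho.$$
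If ρ ≤ 1/4, f takes each of the values 0 and 1 at least n/8 times, and we use the second bound of Lemma 3. Otherwise, we use its first bound and $e^{-\lambda^2\rho}\le C/\lambda$. Since $\lambda^2\rho=D(v,v')/\ell$, (A2) follows.

*Step 3 : (A3).* Write J = J(Δ) and w = w(Δ). If w > n/8, the right side of (A3) exceeds one for large $C_1$, so assume w ≤ n/8. The set $A=A(u)\setminus J$ is the same for all u ∈ Δ. Hence the event in (A3) implies $S(A)+Y\ge\lambda\sigma$, with Y as in Lemma 3.

Put $s_A=|A|/n-1/2$. Then $V(1_A)=1/4-s_A^2$, and $s_A^2\ge s(u)^2-w/n$ on Δ. If $|s_A|\le1/4$, both A and the complement of A ∪ J have at least n/8 elements, and the second bound of Lemma 3 gives (A3). Otherwise, one of these sets still has that size, and the first bound suffices because $e^{-8\lambda^2s_A^2}\le e^{-\lambda^2/2}\le Cg(\Delta)/\lambda$.

*Step 4 : conclusion.* Proposition 2.1 and Step 1 prove (i). Averaging over the pooled sample proves (ii). As $n_2\to\infty$, K converges almost surely to $K_1$, and $K_1$ converges in distribution as $n_1\to\infty$, since half-spaces form a Vapnik-Chervonenkis class. The constants do not depend on the sample sizes, and N is left continuous in λ. So both bounds pass to these limits. ∎

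## 3 Dependence of the null distribution on the population

Let H be a half-space bounded by the hyperplane through d independent observations from F, and put $\zeta=|F(H)-1/2|$. Conditioning on these observations, as in Bárány and Steiger (1994), gives
$$h_F(N)=\binom Nd\binom{2m}m4^{-m}E(1-4\zeta^2)^m\asymp\lambda^{2d-1}E(1-4\zeta^2)^m.\tag{5}$$
The last expectation is at most $\sum_{k\ge1}e^{-8(k-1)^2}P(\zeta\le k/\lambda)$. Hence, for 0 < γ ≤ 1,
$$P(\zeta\le\delta)\le C\delta^\gamma\ \text{ for all }\delta>0\quad\Longrightarrow\quad h_F(N)\le C\lambda^{2d-1-\gamma}.\tag{6}$$
In this section, we assume $H_0$ and $\lambda_0\le\lambda\le\sigma^{1/3}$. The results carry over to $K_1$ and its limit by Theorem 2.2.

### 3.1 Results for symmetric populations

We will use the zone theorem of Edelsbrunner, Seidel and Sharir (1993). It states that, in an arrangement of t hyperplanes in $R^d$, the cells crossed by any further hyperplane have at most $Ct^{d-1}$ faces in total.

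Call a vertex *visible* from a hyperplane L if, for some y ∈ L, no hyperplane of the arrangement strictly separates it from y. Such a vertex belongs to a closed cell meeting L, and that cell is crossed by one of two close parallels of L. So at most $Ct^{d-1}$ vertices are visible from L.

THEOREM 3.1. *For every F, we have $P(K\ge\lambda)\ge c\lambda^{2d-2}e^{-2\lambda^2}$. If every hyperplane through some point θ bisects F, in particular if F is centrally or elliptically symmetric, then*
$$P(K\ge\lambda)\asymp\lambda^{2d-2}e^{-2\lambda^2}.$$

PROOF. The lower bound follows from (3). For the upper bound, note that ζ is the mass of the slab between the random hyperplane and its parallel through θ. Take t ≥ 2d observations and form the arrangement (1). If the open slab of a d-tuple contains no observation, its vertex is visible from the hyperplane that (1) associates with θ. Therefore,
$$\binom tdE(1-\zeta)^{t-d}\le Ct^{d-1}.$$
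Taking $t=\lfloor1/\delta\rfloor$ gives $P(\zeta\le\delta)\le C\delta$ for δ ≤ 1/(2d), and hence for all δ. Now use (6). ∎

### 3.2 Results for arbitrary populations

Let d ≥ 2. For t − d even, let $H_d(t)$ be the largest number of halving hyperplanes of t points in general position. The halving hyperplane conjecture asserts that $H_d(t)=t^{d-1+o(1)}$. Its planar case is due to Erdős, Lovász, Simmons and Straus (1973). Tóth (2001) proved that $H_d(t)\ge t^{d-1}e^{c\sqrt{\log t}}$ for large t.

Define $\Lambda_d(\lambda)$ as the supremum of $e^{2\lambda^2}P(K\ge\lambda)$ over all F and all sample sizes with $\sigma\ge\lambda^3$. This is the smallest factor that makes $e^{-2\lambda^2}$ a distribution-free bound.

THEOREM 3.2. *(i) If $t\in\{\lceil\lambda\rceil,\lceil\lambda\rceil+1\}$ has the parity of d, then*
$$c\lambda^{d-1}H_d(t)\le\Lambda_d(\lambda)\le CH_d(N).$$
*Consequently, $\Lambda_d(\lambda)=\lambda^{2d-2+o(1)}$ if and only if the halving hyperplane conjecture holds in $R^d$.*

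*(ii) There is a single F with an infinitely differentiable density such that, along a sequence λ → ∞,*
$$P(K\ge\lambda)\ge\lambda^{2d-2}e^{c\sqrt{\log\lambda}}\,e^{-2\lambda^2}.$$

*(iii) $\Lambda_d(\lambda)\le C\lambda^{2d-1-\gamma_d}$ for some $\gamma_d>0$. In the plane, $\Lambda_2(\lambda)\le C\lambda^{7/3}$.*

PROOF. (i) The upper bound follows from $h_F(N)\le H_d(N)$. For the lower bound, take t points attaining $H_d(t)$, and spread mass 1/t smoothly over a very small ball around each. With probability at least $H_d(t)/t^d$, d observations fall one in each ball of a halving d-tuple. Their hyperplane then leaves (t − d)/2 whole balls on each side, so that $\zeta\le d/(2t)$. Now (5) gives the lower bound. The equivalence follows from the two bounds and (3).

(ii) Choose integers $t_j\ge j$ with the parity of d, growing so fast that $j=o(\sqrt{\log t_j})$. For each j, take an extremal configuration of $t_j$ points, and add one point in general position if $t_j$ is odd. After an affine map, no spanned hyperplane is parallel to the last axis, half of the points have first coordinate above j + 1, and the other half have it below −j − 1.

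Spread equal masses over very small balls as in (i). Multiply the last coordinate by a small $\epsilon_j>0$, and rotate by the angle $2^{-j}$ in the plane of the first and last coordinates. Let $F_j$ be the resulting distribution, and let $\Pi_j$ be the image of $\{z^{(d)}=0\}$ under this rotation. Put $F=\sum_{j\ge1}2^{-j}F_j$. The supports move off to infinity, so F has a smooth density.

For fixed i, the angles $|2^{-i}-2^{-j}|$, j ≠ i, are bounded away from zero. Hence there is an $\epsilon_i^0>0$ such that every $\Pi_j$, j ≠ i, bisects $F_i$ and stays a positive distance from its support, uniformly in $\epsilon_i\le\epsilon_i^0$. As $\epsilon_j\to0$, the hyperplanes through d distinct balls of $F_j$ converge uniformly to $\Pi_j$. Choose $\epsilon_j\le\epsilon_j^0$ so small that all of them bisect $F_i$ for every $i\le t_j$ with i ≠ j, whatever the value of $\epsilon_i\le\epsilon_i^0$.

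Those coming from halving d-tuples then have $\zeta\le(d+1)/t_j+2^{-t_j}$. At $\lambda=t_j$, (5) gives $h_F(N)\ge c2^{-jd}\lambda^{d-1}H_d(t_j)$. Tóth's bound completes the argument.

(iii) Take t points in general position and δ ≥ 1/t. Let α be the fraction of spanned hyperplanes whose side counts are within δt of (t − d)/2. It suffices to prove $\alpha\le C\delta^{\gamma_d}$. Indeed, applying this to a sample from F and letting t → ∞ gives the hypothesis of (6).

For d = 2, Dey (1998) proved that j consecutive levels in an arrangement of t lines have at most $Ct^{4/3}j^{2/3}$ vertices. By the duality (1), $\alpha\le C\delta^{2/3}$.

For d ≥ 3, we follow the usual argument for halving hyperplanes (see Matoušek, 2002, Chapters 9 and 11), which rests on two results.

* For each k, a generic line meets at most $Ct^{d-1}$ of the simplices spanned by d-tuples with exactly k points on one side (Lovász's lemma; see Welzl, 2001).
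* Given any $\alpha\binom td$ full-dimensional simplices spanned by t points in general position in $R^{d-1}$, some point is interior to at least $c\alpha^bt^d-Ct^{d-1}$ of them, where b ≥ 1 depends only on d (Alon et al., 1992).

Apply the second result to a generic projection of our d-tuples, and the first to the line above the selected point, slightly perturbed. Only Cδt values of k are involved, so $\alpha^b\le C\delta$. ∎

Thus the analog of the Adler-Brown inequality is false for half-spaces in every dimension d ≥ 2, while Talagrand's power 2d − 1 is never optimal.

## 4 Whole-sample tests whose null tails have a universal order

### 4.1 A standardized statistic for independent samples

The dependence on F arises because K favors half-spaces containing almost exactly half of the data. Standardization removes this preference. Let a(H) be the fraction of the pooled sample in H, put $b(a)=2\sqrt{a(1-a)}$, and define
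$$K^*=\sigma\sup_{H:\,1/4\le a(H)\le3/4}|\hat F(H)-\hat G(H)|/b(a(H)).$$

THEOREM 4.1. *Under $H_0$, for every F and $\lambda_0\le\lambda\le\sigma^{1/3}$, we have $P(K^*\ge\lambda)\asymp\lambda^{2d-1}e^{-2\lambda^2}$. This also holds conditionally on the pooled sample.*

PROOF. Use the arrangement (1) with g ≡ 1, so that (A1) is immediate. Call u admissible if $|s(u)|\le1/4$. For such u, put $f_u=1_{A(u)}/b(|A(u)|/n)$ and $E(u)=\{S(f_u)\ge\lambda\sigma\}$. For other u, let E(u) be empty. Again, −S is treated in the same way.

Let $\mathcal V_0$ be the set of admissible vertices. When a hyperplane rotates about d − 1 of the points, its side counts change by at most one between successive spanned positions, and at some position they differ by at most one. So at least n/5 of these positions are admissible. Hence $|\mathcal V_0|\ge cn^d$, which is also clear for d = 1.

Formula (4) gives $P\{E(v)\}\ge cq$ on $\mathcal V_0$. For $v,v'\in\mathcal V_0$, the vector $f_v-f_{v'}$ is at least 1 on $A(v)\setminus A(v')$. It is at most 0 on the complement of A(v), which has at least n/4 elements. Using also the symmetric statement, we get $V(f_v-f_{v'})\ge\rho/8$, where $\rho=D(v,v')/n$. Since $V(f_v)=V(f_{v'})=1/4$, the average of $f_v$ and $f_{v'}$ has variance at most $1/4-\rho/32$. Apply Lemma 3 to this average, using the second bound if ρ ≤ 1/8 and the first otherwise. This gives (A2).

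For (A3), we may assume that w ≤ n/8 and that Δ contains an admissible point $u_0$. Let f equal $f_{u_0}$ outside J(Δ) and zero on J(Δ). Then $V(f)\le1/4+Cw/n$. Since b is Lipschitz on [1/4, 3/4], the event in (A3) implies $S(f)+2Y+C\lambda\sigma w/n\ge\lambda\sigma$. The second bound of Lemma 3 gives (A3), and Proposition 2.1 completes the proof. ∎

### 4.2 The sign statistic for matched pair data

Let $\xi_1,\ldots,\xi_n\in R^d$, d ≥ 2, be independent and identically distributed differences within pairs. Define
$$T=(2\sqrt n)^{-1}\sup_\beta\sum_i\mathrm{sign}(\beta'\xi_i).$$
This is a decreasing function of the half-space depth of the origin. For d = 2, it gives the distribution-free sign test of Hodges (1955).

THEOREM 4.2. *Suppose that the distribution of $\xi_1$ is symmetric about the origin and gives no mass to hyperplanes. Then $P(T\ge\lambda)\asymp\lambda^{2d-3}e^{-2\lambda^2}$ for $\lambda_0\le\lambda\le n^{1/6}$.*

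PROOF. Multiply the $\xi_i$ by independent random signs $\varepsilon_i$, and condition on the $\xi_i$. After a generic rotation, the sets $A(u)=\{i:(u',1)\xi_i>0\}$ come from a simple arrangement in $R^{d-1}$. Put $Z(u)=\sum_i\varepsilon_i\{2\cdot1_{A(u)}(i)-1\}$. Then $2\sqrt n\,T=\max_u|Z(u)|$. Take g ≡ 1, $\mathcal V_0=\mathcal V$ and $E(u)=\{Z(u)\ge2\lambda\sqrt n\}$.

Stirling's formula gives $P\{E(v)\}\ge cq$. For the upper bounds, we use the inequality $P(\sum a_i\varepsilon_i\ge x)\le C\bar\Phi(x)$, valid when $\sum a_i^2\le1$, where $\bar\Phi$ is the standard normal tail (Pinelis, 1994). The average of Z(v) and Z(v′) is a sum of n − D(v, v′) independent signs, so (A2) follows.

On a simplex Δ, we have $Z(u)\le Z_0+3R$. Here $Z_0$ is the constant contribution of the indices outside J(Δ), and R is the largest absolute sum of the $\varepsilon_i$ over a subset of J(Δ) cut off by a half-space. These two variables are independent, and $\bar\Phi(2\lambda-y)\le\bar\Phi(2\lambda)e^{3\lambda y}$ for y ≥ 0. So the probability in (A3) is at most $Cq\,Ee^{9\lambda R/\sqrt n}$, and (A3) follows from (7) in the Appendix. Now apply Proposition 2.1 in dimension d − 1. ∎

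## 5 Tests based on nonlinear classifiers and related issues

Theorem 2.2 applies to any classifier that is linear in a fixed list of features. For some lists, the number of halving surfaces does not depend on the data. Any 2m + 3 generic points in the plane have exactly $(m+1)^2$ halving circles (Ardila, 2004). Any 2m + 5 such points have exactly $\binom{m+2}2^2$ unoriented halving conics (Leroux and Rademacher, 2022).

PROPOSITION 5.1. *Let F = G be any absolutely continuous distribution on $R^2$. Define $K_{\rm disc}$ and $K_{\rm quad}$ like K, using discs and regions defined by one quadratic inequality, respectively. For $\lambda_0\le\lambda\le\sigma^{1/3}$, with absolute constants,*
$$P(K_{\rm disc}\ge\lambda)\asymp\lambda^4e^{-2\lambda^2},\qquad P(K_{\rm quad}\ge\lambda)\asymp\lambda^8e^{-2\lambda^2}.$$

PROOF. Apply Theorem 2.2 to the features $(x,y,x^2+y^2)$ and $(x,y,x^2,xy,y^2)$, and insert the two counts. Both feature distributions give no mass to hyperplanes. In the first case, every subset of the sample cut off by a half-space is cut off by a disc or its complement. ∎

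So, in the plane, the tail for the best quadratic classifier is distribution-free up to constants, although the tail for the best linear classifier is not.

Our constants depend on d, and we have not evaluated them. The results therefore give the order of the null tail rather than numerical critical values, and they do not cover dimensions that grow with the sample size.

## Appendix

Lemmas 1 and 2 use the setting of Section 2.1 and assume (A1). They adapt the random sampling methods of Clarkson and Shor (1989) and Chazelle and Friedman (1990) to the weight g.

LEMMA 1. *For $2\le r\le\ell\sqrt\lambda/64$, there is a finite family of simplices covering a neighborhood of $\mathcal V$ such that*
$$\sum_\Delta g(\Delta)e^{w(\Delta)/(4r)}\le C\Gamma/r^d.$$

PROOF. Take a generic simplex $\Delta_0$ containing $\mathcal V$ in its interior, and a generic linear height function. For $R\subset\{1,\ldots,n\}$, the hyperplanes indexed by R cut $\Delta_0$ into simple polytopes. Let $\mathcal T(R)$ be their bottom-vertex triangulation (see e.g., Matoušek, 2002, Section 6.5). Its simplices have distinct vertices $v_0,\ldots,v_d$, where $v_j$ is the lowest vertex of a j-dimensional face $f_j$ and $f_0\subset\cdots\subset f_d$. A given point serves as $v_0$ for at most $2^dd!$ simplices.

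Suppose that Δ occurs in some $\mathcal T(R)$. Let B index the hyperplanes $L_i$ through its vertices, so that $|B|\le d(d+1)$. We claim that $\Delta\in\mathcal T(R')$ if and only if $R'\cap J(\Delta)=B$. The condition is necessary because the arrangement is simple, and a hyperplane touching Δ without cutting it contains a vertex of Δ. Conversely, under this condition, the new cell containing Δ agrees with the old one near each $v_j$. So $v_j$ is locally, and hence globally, the lowest point of the corresponding face.

Include each index in R independently with probability p. By the claim, Δ occurs with probability $P_p(\Delta)=p^{|B|}(1-p)^{w(\Delta)-|B|}$. Since $1-p\le(1-p/2)^2$,
$$P_p(\Delta)\le Ce^{-pw(\Delta)/2}P_{p/2}(\Delta).$$
By (A1), $g(\Delta)\le g(v_0)e^{w(\Delta)/(4r)}$. Taking p = 1/r, we obtain
$$E_p\sum_{\Delta\in\mathcal T(R)}g(\Delta)e^{w(\Delta)/(4r)}\le CE_{p/2}\sum_{\Delta\in\mathcal T(R)}g(v_0)\le C\{\Gamma/r^d+(n/r)^{d-1}\}.$$
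The last term accounts for vertices on the boundary of $\Delta_0$. It is at most $C\Gamma/r^d$, because $r/n\le1/\lambda$ and $\Gamma\ge cn^d/\lambda$. Some choice of R therefore gives the required family. ∎

LEMMA 2. *Fix κ > 0, and let the constants depend also on κ. For $\lambda\ge\lambda_0$, all vertices v outside a set of weight at most κΓ satisfy*
$$\sum_{v'\in\mathcal V}e^{-D(v,v')/(8\ell)}\le C\ell^d.$$

PROOF. Fix a simplex Δ with w = w(Δ), and a number j ≥ 2. Call a vertex v ∈ Δ *exposed* if $D(v,v')\le j$ for some vertex v′ ∉ Δ. We first show that at most $Cw^{d-1}j$ vertices are exposed. This is trivial if w < j, since Δ contains at most $w^d$ vertices.

Otherwise, retain each hyperplane of J(Δ) independently with probability 1/j. For an exposed v, the segment from v to v′ meets a facet of Δ at a point y, and at most j hyperplanes strictly separate v from y. With probability at least $j^{-d}(1-1/j)^j\ge j^{-d}/4$, the d hyperplanes through v are retained and none of the separating ones is. Then v is visible from the hyperplane of that facet. By the zone theorem, the expected number of vertices visible from the d + 1 facet hyperplanes is at most $C(w/j)^{d-1}$. This proves the assertion.

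Now let $1\le k\le k_1=\lceil16d\log\lambda\rceil$. Put $j=k\ell$, $Q=Q_0k^2$ and $r=Qj$, where the constant $Q_0\ge1$ will be chosen below. For large λ, Lemma 1 applies with this r. Discard a vertex if it is exposed in one of the resulting simplices, or if it lies in one with w > Qr. The number discarded from Δ is at most
$$Cw^{d-1}j+w^d1\{w>Qr\}\le CQ^{-1}r^de^{w/(4r)}.$$
By Lemma 1, the discarded weight is at most $C\Gamma/(Q_0k^2)$. Choose $Q_0$ so that the sum of these bounds over k is at most κΓ.

Suppose that v is never discarded. For each $k\le k_1$, all vertices within distance kℓ of v lie in one simplex with w ≤ Qr. So there are at most $(Q_0^2k^5\ell)^d$ of them. The required sum is therefore at most
$$\sum_{k\le k_1}e^{-(k-1)/8}(Q_0^2k^5\ell)^d+n^de^{-k_1/8}\le C\ell^d.\qquad∎$$

For any t points in $R^d$, independent random signs $\varepsilon_i$ and a > 0, we have
$$E\exp\Big\{a\max_H\Big|\sum_{i:z_i\in H}\varepsilon_i\Big|\Big\}\le e^{Ca\sqrt t+a^2t/2}\le Ce^{a^2t}.\tag{7}$$
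This combines the bounded differences inequality with the standard bound $C\sqrt t$ for the expected maximum (see e.g., van der Vaart and Wellner, 1996).

LEMMA 3. *Consider the setting of Theorem 2.2(i). Let $f\in R^n$ have range at most 2, mean $\bar f$ and variance $V(f)=n^{-1}\sum_i(f_i-\bar f)^2$. For a possibly empty index set J, put $Y=\max_H|S(\{i\in J:z_i\in H\})|$. Suppose that f is constant on a set of at least n/8 indices outside J. Then, for y ≥ 0,*
$$P\{S(f)+2Y+y\ge\lambda\sigma\}\le C\exp\{8\lambda^2V(f)-4\lambda^2+C|J|/\ell+4\lambda y/\sigma\}.$$
*If f is constant on each of two such sets, with values differing by at least one, the right side may be divided by λ.*

PROOF. Under $P_0$, let the $\eta_i$ be independent Bernoulli(π) variables. Then P is $P_0$ conditioned on $\Omega=\{\sum_i\eta_i=n_1\}$, and $P_0(\Omega)\ge c/\sigma$.

Put $\tau=4\lambda/\sigma\le4/\lambda^2$. Let $P_f$ have density $\exp\{\tau S(f-\bar f)-\psi\}$ with respect to $P_0$. For |θ| ≤ 1, we have $\log E_0e^{\theta(\eta_i-\pi)}\le\pi(1-\pi)(\theta^2/2+|\theta|^3)$. As $\lambda^3\le\sigma$, this gives $\psi\le8\lambda^2V(f)+C$. On Ω, $S(f-\bar f)=S(f)$. Writing W = 2Y + y, the required probability is therefore at most
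$$C\sigma e^{8\lambda^2V(f)-4\lambda^2}\,E_f\big[e^{-\tau\{S(f)-\lambda\sigma\}};\ S(f)\ge\lambda\sigma-W,\ \Omega\big].\tag{8}$$

Under $P_f$, the labels are independent, with success probabilities within 4τπ of π. The count in each set described in the lemma is binomial with variance at least $c\sigma^2$, so its point probabilities are at most C/σ.

If there is one such set, condition on the labels outside it. This fixes W, and shows that the expectation in (8) is at most $C\sigma^{-1}E_fe^{\tau W}$.

If there are two such sets, condition on the labels outside both. On Ω, S(f) then runs through an arithmetic progression with step at least one. Each of its values determines both counts, and so has probability at most $C/\sigma^2$. Summing a geometric series, the expectation in (8) is at most $C(\sigma\lambda)^{-1}E_fe^{\tau W}$.

Finally, center the labels in J under $P_f$, symmetrize, and apply (7) to the points with $\eta_i=1$. This gives
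$$E_fe^{2\tau Y}\le Ce^{8\tau^2\pi|J|}\,E_f\exp\Big(16\tau^2\sum_{i\in J}\eta_i\Big)\le Ce^{C\tau^2\pi|J|}.$$
Since $\tau^2\pi\le32/\ell$, both assertions follow. ∎
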